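# Posterior Consistency of Location-scale Mixtures of Normals with a Random Number of Components: Sharp Conditions on the Prior and the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Location-scale mixture of normal priors with full weak support are known to be weakly consistent at regular densities with slightly more than two moments. We determine how far this can be improved. All such priors are weakly consistent at a density if and only if it has finite variance and finite entropy. Our main results concern priors with a finite but unbounded number $K$ of components, symmetric Dirichlet weights with a fixed parameter, and normal-inverse gamma atoms. Their Kullback-Leibler support contains no density of infinite variance. Yet such a prior is almost surely $L_1$-consistent at *every* density on the line if and only if $\Pr(t<K\le Ct\mid K\ge t)\ge e^{-Ct}$ for some $C$ and all integers $t\ge1$. For $\Pr(K=k)\propto\exp(-k^\gamma)$ this means $\gamma\le 2$. When $2<\gamma<3$, a moment of $\log\log(e+|X|)$ of order $\gamma-2$ gives consistency. When $\gamma>3$, a moment of $\log(1+|X|)$ of order $(\gamma-3)/(\gamma-1)$ does. Explicit examples show that neither order can be lowered.

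*AMS subject classification.* Primary 62G07, 62G20.

*Keywords and phrases.* Posterior consistency, mixture of finite mixtures, location-scale mixtures, heavy tails, density estimation.

## 1 Introduction

A location-scale mixture of normal prior is the law of a random density

$$f=\phi*P=\int\phi_{\theta,\sigma}\,dP(\theta,\sigma),\tag{1.1}$$

where $\phi_{\theta,\sigma}$ is the $N(\theta,\sigma^2)$ density. Two models for $P$ are in common use. One is the Dirichlet process. The other is the mixture of finite mixtures, in which $P$ has a random finite number $K$ of atoms (Richardson and Green, 1997, Miller and Harrison, 2018).

Building on Ghosal et al. (1999), Tokdar (2006) proved two kinds of weak consistency theorems for (1.1). His Theorem 3.2 covers every prior on $P$ with full weak support, and asks for a regular true density with a moment of order greater than 2. His Theorem 3.3 needs only a fractional moment, and so reaches the Cauchy density. It is specific to the Dirichlet process, whose infinitely many atoms can give $f$ a thick tail.

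Both theorems verify the Kullback-Leibler condition of Schwartz (1965). Wu and Ghosal (2008) verified it for other kernels, and Norets and Pelenis (2012) treated finite normal mixtures under a second moment. Bariletto and Walker (2026) showed that, with a logarithmic moment, it gives strong consistency for popular location mixtures. For finite mixtures this route ends at two moments: Nguyen (2026) showed that a density of infinite variance is at infinite divergence from every finite normal mixture. This leaves open what the posterior does at such a density.

We first show that the densities at which *all* priors with full weak support are weakly consistent are exactly those with finite variance and finite entropy. This is the exact range of Tokdar's first theorem.

Our main result answers the opposite question for mixtures of finite mixtures with symmetric Dirichlet weights and the conjugate base measure: which priors are consistent at *all* densities? We find a necessary and sufficient condition on the law of $K$. Poisson and geometric laws satisfy it, so for them no assumption on the true density is needed. When it fails, even weak consistency fails at some scale mixture of centred normals.

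For $\Pr(K=k)\propto\exp(-k^\gamma)$ we then find the critical moment. Put

$$U(x)=1+\log(1+|x|),\qquad V(x)=1+\log U(x).$$

| Prior | Strongly consistent whenever | Not weakly consistent at some density with |
|---|---|---|
| $0<\gamma\le2$ | always | (no such density) |
| $2<\gamma<3$ | $EV^{\gamma-2}<\infty$ | $EV^s<\infty$, for any given $s<\gamma-2$ |
| $\gamma=3$ | $EV^b<\infty$ for some $b>1$ | $EV^s<\infty$, for any given $s<1$ |
| $\gamma>3$ | $EU^{(\gamma-3)/(\gamma-1)}<\infty$ | $EU^s<\infty$, for any given $s<\frac{\gamma-3}{\gamma-1}$ |

Genovese and Wasserman (2000) noted that their rate bounds for normal mixture sieves are sensitive to the true tails. The closest work we know on the law of $K$ is De Blasi et al. (2013), where the data are modelled directly by $P$. There, light tails of $K$ ensure consistency. Here, very light tails destroy it: extreme observations occupy many components, and the further components needed for the bulk of the data become too expensive.

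Section 2 fixes notation. Section 3 gives the result for general priors and the necessity of our condition, Section 4 its sufficiency, and Section 5 the critical moments. Four lemmas are proved in the appendix.

## 2 Preliminaries

*Posterior consistency.* Let $X_1,X_2,\ldots$ be independent with density $f_0$ on $\mathbb R$, and write $X^n=(X_1,\ldots,X_n)$. A prior $\Pi$ is weakly (strongly) consistent at $f_0$ if $\Pi(\mathcal U\mid X^n)\to1$ almost surely for every weak ($L_1$) neighborhood $\mathcal U$ of $f_0$. We write $\|\cdot\|$ for the $L_1$ norm and $KL(g,f)=\int g\log(g/f)$. By Schwartz (1965), weak consistency holds if $\Pi(f:KL(f_0,f)<\eta)>0$ for all $\eta>0$.

*Mixtures of finite mixtures.* Fix $\alpha,\xi,r,\lambda>0$. Under $G_0$, let $\theta\mid\sigma\sim N(0,\xi\sigma^2)$ and $\sigma^{-2}\sim Gamma(r,\lambda)$, where $\lambda$ is the rate. Let $\Pi_k$ be the law of $\sum_{j\le k}w_j\phi_{\theta_j,\sigma_j}$, where $w\sim Dir(\alpha,\ldots,\alpha)$ and the atoms $(\theta_j,\sigma_j)\sim G_0$ are all independent. Except in Section 3.1,

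$$\Pi=\sum_{k\ge1}p_k\Pi_k,\qquad p_k=\Pr(K=k),$$

with $p_k>0$ for infinitely many $k$. The mixing distribution then has full weak support.

*Partitions.* For $I\subset\{1,\ldots,n\}$ let $Z_k(I)=\int\prod_{i\in I}f(X_i)\,d\Pi_k(f)$. Put $Z_k=Z_k(\{1,\ldots,n\})$ and $Z=\sum p_kZ_k$. Write $x^{(j)}$ and $x_{(j)}$ for rising and falling factorials. Allocating the observations in $I$ to components gives a partition $\mathcal B$ of $I$, and (see Miller and Harrison, 2018)

$$Z_k(I)=\sum_{\mathcal B}q_k(\mathcal B)\prod_{B\in\mathcal B}Z_1(B),\qquad q_k(\mathcal B)=\frac{k_{(|\mathcal B|)}}{(\alpha k)^{(|I|)}}\prod_{B\in\mathcal B}\alpha^{(|B|)}.\tag{2.1}$$

Here $q_k$ is a probability distribution, and all these quantities equal 1 if $I$ is empty. For $|B|=b$,

$$Z_1(B)=\frac{\lambda^r\,\Gamma(r+b/2)\,(\lambda+S_B/2)^{-r-b/2}}{\Gamma(r)(2\pi)^{b/2}(1+b\xi)^{1/2}},\qquad S_B=\sum_BX_i^2-\frac{\xi(\sum_BX_i)^2}{1+b\xi}.$$

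Note that $\max_BX_i^2/(1+b\xi)\le S_B\le b\max_BX_i^2$. So, with $U_i=U(X_i)$ and $u(B)=\max_BU_i$,

$$\log Z_1(B)=-(b+2r)\,u(B)+O(b\log 2b),\tag{2.2}$$

uniformly in the data.

We also use conjugacy. Given $K$, the observations in $I$ and their allocations, the weights are Dirichlet with parameters $\alpha$ plus the counts, and are independent of the atoms. The atoms are independent, and the unoccupied ones follow $G_0$. An atom occupied by $B$ has $\sigma^{-2}\sim Gamma(r+|B|/2,\lambda+S_B/2)$.

Finally, put $\beta=\alpha/(e(\alpha+1))$. For $t\le k$, $x>0$ and $0<z<1$,

$$\beta^t\le\frac{\alpha^tk_{(t)}}{(\alpha k)^{(t)}}\le1,\qquad x^{(j)}\le j!\,z^{-j}(1-z)^{-x}.\tag{2.3}$$

These follow from $(k/e)^t\le k_{(t)}\le k^t$ and the binomial series.

## 3 Density Estimation: Weak Consistency

*3.1. General mixture priors.* We begin with an approximation lemma. Its first assertion is essentially Lemma 3.1 of Tokdar (2006). For continuous positive densities of finite entropy, the second is Theorem 4.2 of Nguyen (2026).

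**Lemma 3.1.** *Let $g$ be a density with finite variance. Then $P\mapsto\int g\log(\phi*P)$ is weakly lower semicontinuous. Its supremum over finitely supported $P$ is $\int g\log g\in(-\infty,\infty]$.*

**Theorem 3.1.** *Every prior (1.1) under which $P$ has full weak support is weakly consistent at $f_0$ if and only if*

$$\int x^2f_0(x)\,dx<\infty\quad\text{and}\quad\int f_0\log_+f_0<\infty.\tag{3.1}$$

**Proof.** Under (3.1), Lemma 3.1 shows that $\{P:KL(f_0,\phi*P)<\eta\}$ is nonempty and open, so Schwartz's theorem applies.

Suppose (3.1) fails. We use a construction in the style of Freedman (1963). Choose $b$ so that $\mathcal U=\{f:\int_b^\infty f<1/4\}$ contains $f_0$. Let $h$ be the Cauchy density centred at $b$, which is a normal mixture. Let $\{P_j\}$ be a weakly dense sequence of finitely supported measures, and $f_j=\phi*P_j$.

For each $j$ there is a mixture $h_j=\phi*Q_j\ge h/2$ with $\int f_0\log(h_j/f_j)\in(0,\infty]$. If the variance is infinite, take $h_j=h$, since $\log(h/f_j)\ge c_jx^2-C_j$ with $c_j>0$. Otherwise the entropy integral is infinite. Lemma 3.1 then gives a finite mixture $\tilde f_j$ with $\int f_0\log\tilde f_j>\int f_0\log f_j+\log2$, and we take $h_j=(h+\tilde f_j)/2$. No $h_j$ lies in $\mathcal U$.

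By the strong law, $R_{j,n}=\prod_{i\le n}(f_j/h_j)(X_i)\to0$ almost surely. Choose $a_j\in(0,1]$ with $\Pr(a_j\sup_nR_{j,n}>2^{-j})\le2^{-j}$. The prior proportional to $\sum_j2^{-j}(\delta_{Q_j}+a_j\delta_{P_j})$ has full weak support, and

$$\Pi(\mathcal U\mid X^n)\le\sum_ja_jR_{j,n}\to0$$

almost surely, by the Borel-Cantelli lemma and dominated convergence. □

*3.2. Mixtures of finite mixtures.* A particular prior can do much better than (3.1). The deciding property is the following.

**Condition A.** There is $C>1$ such that, for all integers $t\ge1$,

$$\Pr(t<K\le Ct)\ge e^{-Ct}\Pr(K\ge t).$$

**Remark 3.1.** Condition A holds for shifted Poisson, geometric and power laws. It holds for $p_k\propto\exp(-k^\gamma)$ exactly when $\gamma\le2$. It can also fail through gaps, as it does for every law supported on the factorials. Increasing $C$ weakens the inequality and repairs it at any finite set of $t$. So if Condition A fails, the inequality fails for every $C$ at arbitrarily large $t$.

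Let $d$ be the supremum distance between distribution functions. Let $\mathcal N$ consist of all normal densities together with the Student density $f_*=\phi*G_0$. Let $\mathcal S$ be the set of finite mixtures of densities $\phi_{0,\sigma}$ with $\sigma\ge1$. The next lemma says that an arbitrarily small contamination can drive the posterior to $\mathcal N$.

**Lemma 3.2.** *Suppose Condition A fails. Let $g\in\mathcal S$, $\epsilon,\eta>0$ and $n_0\ge1$. For every sufficiently small $\omega>0$ there are $h\in\mathcal S$ and $n_1$ with the following property. Under sampling from $(1-\omega)g+\omega h$, with probability at least $1-\eta$, some $n\in[n_0,n_1]$ satisfies*

$$\Pi(d(f,\mathcal N)\le2\epsilon\mid X^n)\ge1-\eta.$$

**Theorem 3.2.** *If Condition A fails, there are a mixture $f_0$ of the densities $\phi_{0,\sigma}$, $\sigma\ge1$, and a weak neighborhood $\mathcal U$ of $f_0$, such that $\liminf_n\Pi(\mathcal U\mid X^n)=0$ almost surely.*

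**Remark 3.2.** This $f_0$ is bounded, smooth, symmetric and unimodal, and has the form (1.1).

**Proof of Theorem 3.2.** Let $g_0=(\phi_{0,1}+\phi_{0,2})/2$. It differs from $f_*$ and is not a weak limit of normals, so $4\epsilon:=d(g_0,\mathcal N)>0$. Apply Lemma 3.2 successively with $g=g_{j-1}$, $\eta=2^{-j}$ and $n_0=j$. This gives densities $g_j=(1-\omega_j)g_{j-1}+\omega_jh_j$ and upper limits $n_j$. We may require $\omega_j\le2^{-j}\epsilon$, and $\omega_j\le2^{-j}/n_i$ for all $1\le i<j$.

The mixing measures of the $g_j$ converge in total variation. Let $f_0$ be the limiting mixture. The laws of $X^{n_j}$ under $f_0$ and $g_j$ differ on any event by at most $n_j\sum_{i>j}\omega_i\le2^{-j}$. So the event of the lemma at stage $j$ has $f_0$-probability at least $1-2^{1-j}$, and almost surely occurs for all large $j$.

Since $f_0$ has a continuous distribution function, $\mathcal U=\{f:d(f,f_0)<\epsilon\}$ is a weak neighborhood. Since $d(f_0,g_0)\le\epsilon$, it is disjoint from $\{f:d(f,\mathcal N)\le2\epsilon\}$. □

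## 4 Density Estimation: Strong Consistency

Without the Kullback-Leibler condition, the usual comparison of $Z$ with the true likelihood is unavailable. We instead set aside a small fraction of troublesome observations. Their marginal likelihood is never estimated: it enters the bounds for both the numerator and the denominator of the posterior, and cancels.

**Lemma 4.1.** *For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $\alpha$, with the following property. Split $\{1,\ldots,n\}$ into sets $O$ and $I$, with $m=|O|$. If $L\alpha\ge1$ and $l\ge\min(k,m)+L$, then*

$$Z_l\ge e^{-\eta n-C_\eta(m+l)}\,Z_k(O)\,Z_L(I).$$

**Proof.** Let $\mathcal B$ be a partition of $O$ with $t\le\min(k,m)$ blocks. If $m\ge1$, use $x^{(m)}=x^{(t)}(x+t)^{(m-t)}$ and (2.3) with $z=1/2$ to get

$$\frac{k_{(t)}}{(\alpha k)^{(m)}}\le\frac{\alpha^{-t}}{(m-t)!},\qquad\frac{l_{(t)}}{(\alpha l)^{(m)}}\ge\frac{\alpha^{-t}\beta^t2^{-\alpha l-m}}{(m-t)!}.$$

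Hence $q_l(\mathcal B)\ge\beta^m2^{-\alpha l-m}q_k(\mathcal B)$. This also holds if $m=0$.

Under $\Pi_l$, condition on the observations in $O$ and on an allocation inducing $\mathcal B$. Select $L$ unoccupied components. Their contribution to $f$ is $W\tilde f$, where $\tilde f\sim\Pi_L$ is independent of $W\sim Beta(L\alpha,b)$, and $b=(l-L)\alpha+m$. (If $b=0$ then $W=1$.) The conditional mean of $\prod_If(X_i)$ is therefore at least $E(W^n)Z_L(I)$. By (2.3),

$$E(W^n)=\frac{(L\alpha)^{(n)}}{(L\alpha+b)^{(n)}}\ge\frac{n!}{(1+b)^{(n)}}\ge e^{-\eta n}(1-e^{-\eta})^{1+b}.$$

Multiply by $q_l(\mathcal B)\prod_BZ_1(B)$ and sum over $\mathcal B$. □

Now fix any density $f_0$ and $\epsilon\in(0,1)$, and put

$$Z_k^\epsilon=\int_{\|f-f_0\|>\epsilon}\prod_{i\le n}f(X_i)\,d\Pi_k(f).$$

Given $0<\delta\le\epsilon/4$, choose $T$ so that $D=\{x:|x|\le T,\ 0<f_0(x)\le T\}$ has $f_0$-probability greater than $1-\delta$. Let $g$ be $f_0$ conditioned on $D$. Let $I=\{i\le n:X_i\in D\}$, let $O$ be its complement, and let $m=|O|$. Then $\|g-f_0\|\le\epsilon/2$, and almost surely $m\le\delta n$ for large $n$.

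**Lemma 4.2.** *Let $c_0=\epsilon^2/300$. For all large $n$ and every probability vector $(\nu_k)$, the probability that $m\le\delta n$ and*

$$\sum_k\nu_kZ_k^\epsilon>e^{-c_0n}\sum_k\nu_kZ_k(O)\prod_{i\in I}g(X_i)$$

*is at most $e^{-c_0n}$.*

It is important that $c_0$ does not depend on $\delta$. The two lemmas combine as follows.

**Lemma 4.3.** *For every $f_0$ and $\epsilon\in(0,1)$ there are $c\in(0,1)$ and an integer $L\ge1$ such that:*

1. *Almost surely for all large $n$, $Z_k^\epsilon\le e^{-cn}Z_l$ whenever $k+L\le l\le cn$.*
2. *For each $s\in(0,c]$, almost surely for all large $n$,*
$$\sum_{k\ge sn}p_kZ_k^\epsilon\le e^{-cn}\Pr(K\ge sn)\,Z_l\quad\text{whenever }sn\le l\le cn.$$

**Proof.** Let $\eta=c_0/4$, and choose $0<c\le c_0/4$ with $2C_\eta c\le c_0/4$. Take any $\delta\le c$. The density $g$ is bounded and compactly supported. By Lemma 3.1 there is $L=L(\delta)\ge1/\alpha$ with $\Pi_L(KL(g,f)<\eta/2)>0$.

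The observations falling in $D$ form an independent sequence with density $g$. The strong law and Fatou's lemma therefore give $Z_L(I)\ge e^{-\eta n}\prod_Ig(X_i)$ for large $n$, almost surely. Lemma 4.1 then yields

$$Z_k(O)\prod_Ig(X_i)\le e^{3c_0n/4}Z_l\quad\text{whenever }\min(k,m)+L(\delta)\le l\le cn.\tag{4.1}$$

For part 1, take $\delta=c$ and apply Lemma 4.2 to the point masses at $k=1,\ldots,n$. For part 2, take $\delta=s/2$ and apply it to the law of $K$ given $K\ge sn$, noting that $m+L(s/2)\le sn$ eventually. In both cases the exceptional probabilities are summable, and (4.1) completes the proof. □

**Theorem 4.1.** *For the prior $\Pi$ of Section 2, the following are equivalent.*

1. *Condition A holds.*
2. *$\Pi$ is strongly consistent at every density on $\mathbb R$.*
3. *$\Pi$ is weakly consistent at every density on $\mathbb R$.*

**Proof.** Statement 2 implies 3, and 3 implies 1 by Theorem 3.2. Assume Condition A. Take $c$ and $L$ from Lemma 4.3, put $s=c/(4CL)$, and let $n$ be large.

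If $k<sn$, then $k+L\le2sn$. Condition A at $t=k,\ldots,k+L-1$ gives

$$\Pr(k+L\le K\le C(k+L))\ge e^{-CL(k+L)}p_k\ge e^{-cn/2}p_k.$$

Also $C(k+L)\le cn$. Multiply part 1 of Lemma 4.3 by $p_l$ and sum over $k+L\le l\le C(k+L)$. This gives $p_kZ_k^\epsilon\le e^{-cn/2}Z$.

For the remaining $k$, put $t=\lceil sn\rceil$. Then $Ct\le cn/2$, so $\Pr(t<K\le Ct)\ge e^{-cn/2}\Pr(K\ge sn)$. Summing part 2 in the same way gives $\sum_{k\ge sn}p_kZ_k^\epsilon\le e^{-cn/2}Z$. Hence, almost surely for large $n$,

$$\Pi(\|f-f_0\|>\epsilon\mid X^n)\le(n+1)e^{-cn/2}.\qquad\square$$

## 5 Posterior Consistency: Light Tailed Priors

Throughout this section $p_k\propto\exp(-k^\gamma)$ with $\gamma>2$. Condition A fails, so some restriction on $f_0$ is needed.

**Theorem 5.1.** *$\Pi$ is strongly consistent at $f_0$ in each of the following cases.*

1. *$2<\gamma<3$ and $\int V^{b}f_0<\infty$ for $b=\gamma-2$.*
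2. *$\gamma=3$ and $\int V^bf_0<\infty$ for some $b>1$.*
3. *$\gamma>3$ and $\int U^af_0<\infty$ for $a=(\gamma-3)/(\gamma-1)$.*

**Theorem 5.2.** *Let*

$$f_0(x)=\frac{s}{2(1+|x|)\,U(x)\,V(x)^{1+s}},\quad0<s<\gamma-2,\qquad\text{if }2<\gamma\le3,$$

$$f_0(x)=\frac{s}{2(1+|x|)\,U(x)^{1+s}},\quad0<s<\frac{\gamma-3}{\gamma-1},\qquad\text{if }\gamma>3.$$

*Then $\Pi(\sup_xf(x)>\epsilon\mid X^n)\to0$ almost surely for every $\epsilon>0$. In particular, $\Pi$ is not weakly consistent at $f_0$.*

**Remark 5.1.** Under these densities $V$, respectively $U$, has the Pareto tail $y^{-s}$, $y\ge1$. So no exponent in Theorem 5.1 can be lowered, except that we do not decide the endpoint $b=1$ at $\gamma=3$. The failure is complete: the posterior density flattens to zero.

Both proofs use a deterministic problem suggested by (2.2). Call a finite $\Lambda\subset(0,\infty)$ a *set of levels* if $\max\Lambda\ge\max_{i\le n}U_i$. Define

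$$H(\Lambda)=\sum_{i\le n}\min\{v\in\Lambda:v\ge U_i\}+2r\sum_{v\in\Lambda}v,$$

$$H_*=\min_\Lambda H(\Lambda),\qquad E_n=\min_\Lambda\{|\Lambda|^\gamma+H(\Lambda)\}.$$

Both minima are attained at subsets of $\{U_1,\ldots,U_n\}$. Indeed, one can delete unused levels and lower each other level to the largest $U_i$ it serves.

**Lemma 5.1.** *Let $\mathcal B$ be the partition of the sample and $\Lambda=\{u(B):B\in\mathcal B\}$. There is $C_0$ such that, for every data sequence, the posterior probability of*

$$K^\gamma+H(\Lambda)\le E_n+C_0n\log n\tag{5.1}$$

*tends to 1.*

**Proof of Theorem 5.1.** Put $\kappa=n^{1/(\gamma-1)}$, so that $\kappa^\gamma=n\kappa$ and $\kappa=o(n)$. It suffices to prove

$$E_n-H_*=o(\kappa^\gamma)\quad\text{almost surely}.\tag{5.2}$$

Indeed, (5.1) then gives $\Pi(K>\tau\kappa\mid X^n)\to0$ for every $\tau>0$. Take $c$ and $L$ from Lemma 4.3. For small $\tau$, large $n$ and $k\le\tau\kappa$,

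$$p_k/p_{k+L}\le\exp\{\gamma L(k+L)^{\gamma-1}\}\le e^{cn/2}.$$

Part 1 of that lemma, with $l=k+L$, gives $\sum_{k\le\tau\kappa}p_kZ_k^\epsilon\le e^{-cn/2}Z$, and consistency follows.

To prove (5.2), let $\Lambda_*=\{v_1<\cdots<v_t\}\subset\{U_1,\ldots,U_n\}$ attain $H_*$. Let $n_j$ be the number of observations served by $v_j$. Deleting $v_j$ cannot reduce $H$, so

$$n_j(v_{j+1}-v_j)\ge2rv_j,\qquad j<t.$$

For $l\ge1$, suppose $[e^{l-1},e^l)$ contains $N_l$ of the $U_i$ and $t_l$ of the levels. Take square roots and sum over these levels, omitting the first and last. The Cauchy-Schwarz inequality gives $(t_l-2)(2re^{l-1})^{1/2}\le(N_le^l)^{1/2}$. Since also $t_l\le N_l$,

$$t_l\le C_r\sqrt{N_l}\tag{5.3}$$

for a constant $C_r$ depending only on $r$.

*Cases 1 and 2.* Fix $\eta\in(0,1)$. By the strong law there is $l_0$ such that $\sum_{l\ge l_0}l^bN_l\le\eta n$ eventually. Form $\Lambda$ from $\Lambda_*$ by deleting the levels below $e^{l_0-1}$ and adding the level $e^{l_0-1}$. Then $H(\Lambda)\le H_*+O(n)$. In case 1, $n=\kappa^{1+b}$ and $b<1$, so

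$$\sum_{l\ge l_0}\sqrt{N_l}\le\Big(\eta n\sum_{l\le\kappa}l^{-b}\Big)^{1/2}+\eta n\kappa^{-b}\le C\sqrt\eta\,\kappa.$$

In case 2, $\kappa=\sqrt n$, and the same sum is at most $(\eta n\sum_ll^{-b})^{1/2}\le C\sqrt\eta\,\kappa$. Here $C$ does not depend on $\eta$. By (5.3), $|\Lambda|\le1+C_rC\sqrt\eta\,\kappa$. Letting $\eta\downarrow0$ proves (5.2).

*Case 3.* Put $\rho=1/(\gamma-1)$, so that $a+2\rho=1$ and $\kappa=n^\rho$. The strong law and truncation give, almost surely,

$$T_n:=\sum_{U_i>n/e}U_i^a=o(n),\qquad\sum_{U_i\le n}U_i^{1-\rho}=\kappa\sum_{U_i\le n}U_i^a(U_i/n)^\rho=o(n\kappa).$$

For $l>\log n$ we have $N_l\le e^{-a(l-1)}T_n$. By (5.3), $\Lambda_*$ has $O((T_nn^{-a})^{1/2})=o(\kappa)$ levels above $n$.

Fix $\tau>0$. Let $\Lambda$ consist of these levels and the grid $(j/\tau)^{1/\rho}$, $1\le j\le\lceil\tau\kappa\rceil$. The largest grid point lies in $[n,2n]$ for large $n$. Rounding $u\in[1,n]$ up to the grid adds at most $(u^\rho+1/\tau)^{1/\rho}-u\le C_\tau u^{1-\rho}$. Therefore

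$$|\Lambda|\le\tau\kappa+o(\kappa),\qquad H(\Lambda)\le H_*+o(n\kappa)+4rn\lceil\tau\kappa\rceil.$$

So $\limsup(E_n-H_*)/\kappa^\gamma\le\tau^\gamma+4r\tau$. Letting $\tau\downarrow0$ proves (5.2). □

**Proof of Theorem 5.2.** Consider any $(K,\mathcal B)$ satisfying (5.1). Then $|\Lambda|\le K$, and every set of levels $\Lambda'$ satisfies

$$H(\Lambda)-H(\Lambda')\le|\Lambda'|^\gamma-K^\gamma+C_0n\log n.\tag{5.4}$$

Below we use $O(n)$ binomial counts, each with mean at least a fixed positive power of $n$. By Chernoff's bound and the Borel-Cantelli lemma, almost surely all of them exceed half their means for large $n$. We write $c,c'$ for positive constants.

*Step 1: $K\ge J:=\lceil n^\zeta\rceil$ for some fixed $\zeta>1/(\gamma-1)$.* Suppose $K<J$. Then $\Lambda$ misses one of any $J$ disjoint intervals. If it misses $(x,z]$ and $x<y<z$, adding the level $y$ in (5.4) gives

$$(z-y)\,\#\{i:x<U_i\le y\}-2ry\le\gamma J^{\gamma-1}+C_0n\log n.\tag{5.5}$$

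For $\gamma\le3$, choose $1/(\gamma-1)<\zeta<1/(1+s)$. Use the intervals $(4^l,4^{l+1}]$, $J\le l<2J$, with $y=2\cdot4^l$. Each count is at least $cnJ^{-1-s}$, which eventually exceeds $2r+1$. The left side of (5.5) is then at least $y\ge4^J$, a contradiction.

For $\gamma>3$, the bound on $s$ allows us to choose $\zeta$ with

$$1<\zeta(\gamma-1)<2-s-2\zeta.$$

Split $(n,2n]$ into $J$ equal intervals and let $y$ be the midpoint. Each count is at least $cn^{1-s}/J$, where $1-s-\zeta>0$. The left side of (5.5) is at least $c'n^{2-s-2\zeta}-4rn$, again a contradiction.

*Step 2: every component contains an extreme observation.* Put $\chi=\zeta(\gamma-1)-1>0$. By Step 1,

$$K^\gamma-(K-1)^\gamma\ge K^{\gamma-1}\ge n^{1+\chi}.$$

Taking $\Lambda'=\Lambda$ in (5.4) now forces $|\Lambda|=K$. In particular, all components are occupied.

Let $v_1<v_2$ be the two lowest levels. Deleting $v_1$ increases $H$ by at most $nv_2$, so (5.4) gives $v_2\ge n^\chi/2$. If $v_1\le3\log n$, replace it by $6\log n$. This reduces $H$ by at least

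$$v_2\,\#\{i:3\log n<U_i\le6\log n\}-6(n+2r)\log n.$$

For both families the count is at least $cn/\log n$, which contradicts (5.4). Hence $u(B)>3\log n$ for every block $B$.

*Step 3: the density flattens.* Given such $(K,\mathcal B)$ and the data, each component satisfies

$$E\sigma^{-2}=\frac{r+|B|/2}{\lambda+S_B/2}=O(n^2e^{-2u(B)})=O(n^{-4}),$$

uniformly. Now $\sup f\le\sum_jw_j/\sigma_j$, and the weights are conditionally independent of the atoms. So $\sup f$ has conditional mean $O(n^{-2})$. Markov's inequality and Lemma 5.1 complete the proof. □

## Appendix: Proofs

**Proof of Lemma 3.1.** Let $P_j\to P$ weakly. Some relatively compact open set has $P_j$-mass bounded away from zero for large $j$. Hence $\log(\phi*P_j)(x)\ge-C(1+x^2)$. The kernel is nonnegative and continuous in $(\theta,\sigma)$, so $\liminf\phi*P_j\ge\phi*P$ pointwise. Fatou's lemma gives the semicontinuity.

Nonnegativity of $KL$ shows that $\int g\log g$ is an upper bound, and that it is at least $\int g\log\phi_{0,1}>-\infty$. Finite normal mixtures are $L_1$-dense among densities, so some sequence $f_j$ of them converges to $g$ almost everywhere. For $0<\delta<1$, Fatou's lemma with the integrable lower bound $\log(\delta\phi_{0,1})$ gives

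$$\liminf_j\int g\log\{(1-\delta)f_j+\delta\phi_{0,1}\}\ge\log(1-\delta)+\int g\log g.$$

Let $\delta\downarrow0$. □

**Proof of Lemma 3.2.** We first record two bounds, valid for all $l\ge1$:

$$Z_l(I)\ge\exp\Big\{-A_0\sum_I(1+X_i^2)\Big\},\qquad\Pi_l(d(f,f_*)>\epsilon)\le C_1e^{-c_1l}.\tag{A.1}$$

For the first, two applications of Jensen's inequality give $\log Z_l(I)\ge\sum_I\int\log\phi_{\theta,\sigma}(X_i)\,dG_0$.

For the second, write the weights as normalized independent $Gamma(\alpha,1)$ variables $\Gamma_j$. Let $F$ and $F_*$ be the distribution functions of $f$ and $f_*$. For fixed $x$, the event $F(x)-F_*(x)>\epsilon/2$ equals

$$\Big\{\sum_{j\le l}\Gamma_j\big[\Phi((x-\theta_j)/\sigma_j)-F_*(x)-\epsilon/2\big]>0\Big\}.$$

The summands are independent and identically distributed, with negative mean and an exponential moment. So this event has exponentially small probability. The opposite deviation is treated in the same way. By monotonicity, finitely many $x$ suffice.

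Take $\omega<1/4$ with $2\omega(\alpha+1)/\epsilon\le\eta/3$. Generate the data by independent coin tosses, and call a draw from $h$ an outlier. For an integer $t$ to be chosen, let $m=t-1$ and let $n$ be the time of the $m$th outlier. For large $t$, with probability at least $1-\eta/4$,

$$n_0\le m/(2\omega)\le n\le n_1:=\lfloor2m/\omega\rfloor.$$

Condition on such coin tosses. Let $I$ index the $N=n-m\ge1$ other observations, which are independent with density $g$. Let $S$ be the event that every outlier is a singleton block of the partition.

*Step 1: the posterior given $S$.* For $k\ge t$, (2.1) shows that $m$ singletons together with a partition $\mathcal B$ of $I$ have prior probability $b_kq_{k-m}(\mathcal B)$, where

$$b_k=\Pr(S\mid K=k)=\frac{\alpha^mk_{(m)}}{(\alpha k)^{(m)}}\cdot\frac{(\alpha(k-m))^{(N)}}{(\alpha k+m)^{(N)}}.$$

The second factor increases with $k$, so it is at least $\alpha^{(N)}/(\alpha t+m)^{(N)}$. Using $\alpha^{(N)}\ge\min(\alpha,1)^NN!$ and (2.3), we get $e^{-A_1n}\le b_k\le1$, with $A_1$ depending only on $\alpha$.

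Given $S$ and the data, $K=k$ has probability proportional to $p_kb_kZ_{k-m}(I)$ for $k\ge t$, and smaller $k$ are impossible. Given also $K=k$, conjugacy gives $f=(1-W)\tilde f+Wf'$. Here $\tilde f$ follows the posterior of $\Pi_{k-m}$ given the observations in $I$, $f'$ is a density, and $W$ is the total weight of the outliers' components. Moreover

$$EW=\frac{m(\alpha+1)}{\alpha k+n}\le2\omega(\alpha+1).$$

So $W>\epsilon$ has conditional probability at most $\eta/3$. The conditional law of $(K,W,\tilde f)$ does not involve the values of the outliers.

Consider the event

$$\mathcal E=\{t<K\le Ct\}\cup\{K>Ct,\ d(\tilde f,f_*)>\epsilon\}.$$

Write its posterior probability given $S$ as a ratio with denominator $\sum_{k\ge t}p_kb_kZ_{k-m}(I)/\prod_Ig(X_i)$. We have $g\le1$ and $n\le2t/\omega$. By (A.1) and Markov's inequality for $\sum_I(1+X_i^2)$, this denominator is at least $e^{-A_2t}\Pr(K\ge t)$ with probability at least $1-\eta/4$. The constant $A_2$ does not depend on $t$, $C$ or $h$. By Fubini's theorem and (A.1), the numerator has mean at most

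$$\Pr(t<K\le Ct)+C_1e^{-c_1(C-1)t}\Pr(K\ge t).$$

Fix $C$ with $\min\{C,c_1(C-1)\}>A_2+1$. By Remark 3.1 we can take $t$ arbitrarily large with $\Pr(t<K\le Ct)<e^{-Ct}\Pr(K\ge t)$. For such a large $t$, Markov's inequality gives $\Pi(\mathcal E\mid S,X^n)\le\eta/3$, outside a further event of probability $\eta/4$.

Off $\mathcal E$, either $K=t$ and $\tilde f$ is normal, or $d(\tilde f,f_*)\le\epsilon$. Since $d(f,\tilde f)\le W$, we conclude that, with probability at least $1-3\eta/4$ and whatever $h$ is,

$$\Pi(d(f,\mathcal N)>2\epsilon\mid S,X^n)\le2\eta/3.\tag{A.2}$$

*Step 2: forcing $S$.* With $t$ now fixed, let $h=J^{-1}\sum_{j\le J}\phi_{0,\exp(z^j)}$, where $z>1$. Choose $J$ so large that the $m$ outliers have distinct labels $j$ with probability at least $1-\eta/8$. Write an outlier with label $j$ as $\exp(z^j)Y$, with $Y$ standard normal. Let $z\to\infty$, keeping all underlying random variables fixed. That outlier then has $U_i=z^j+O(1)$, almost surely.

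Compare any partition with the partition into $n$ singletons. The latter has positive prior probability because $K$ is unbounded. By (2.2), the logarithm of the posterior odds against the first partition is

$$\sum_B\Big\{(|B|+2r)u(B)-(1+2r)\sum_{i\in B}U_i\Big\}+O(1).$$

Singletons contribute zero, and blocks without outliers contribute $O(1)$. When the labels are distinct, any other block contributes $(|B|-1+o(1))u(B)\to\infty$. There are finitely many partitions, so $\Pi(S\mid X^n)\to1$.

Hence, for large $z$, $\Pi(S\mid X^n)\ge1-\eta/3$ outside an event of probability $\eta/4$. Together with (A.2), this proves the lemma. □

**Proof of Lemma 4.2.** We use a sieve and tests, as in Barron et al. (1999) and Ghosal et al. (1999), but apply them to a partially updated prior. Condition on $O$, with $m\le\delta n$, and on the observations in $O$. Let $\Pi'$ be the posterior of $\sum\nu_k\Pi_k$ given those observations. We must bound

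$$R=\int_{\|f-f_0\|>\epsilon}\prod_I\frac{f(X_i)}{g(X_i)}\,d\Pi'(f).$$

The observations in $I$ are independent with density $g$, and $|I|\ge n/2$.

Let $\mathcal P_n=\{P:P(\sigma<n^{-3/4})\le\epsilon/20\}$. Under $\Pi'$, given $K$ and the allocations, each $\sigma_j^{-2}$ is gamma with shape at most $r+n/2$ and rate at least $\lambda$. It is independent of the weights. Markov's inequality gives

$$\Pi'(\mathcal P_n^c)\le(20/\epsilon)\,2^{r+n/2}\exp(-\lambda n^{3/2}/2).$$

Divide the line into intervals of length $n^{-7/8}$, and let a bar denote averaging over these intervals. Since $\int|\phi_{\theta,\sigma}'|\le1/\sigma$, every $f=\phi*P$ with $P\in\mathcal P_n$ has $\|f-\bar f\|\le\epsilon/10+n^{-1/8}$. Also $\|g-\bar g\|\to0$. If moreover $\|f-f_0\|>\epsilon$, then $\|f-g\|>\epsilon/2$, so $\|\bar f-\bar g\|\ge\epsilon/3$ for large $n$. Thus $A=\{\bar g>\bar f\}$ satisfies $\int_A(g-f)\ge\epsilon/6$. This set is a union of intervals meeting $[-T,T]$, and there are $e^{o(n)}$ such unions.

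Let $\psi=1$ if, for one of these unions, the empirical frequency in $I$ differs from its $g$-probability by more than $\epsilon/12$. Otherwise let $\psi=0$. Hoeffding's inequality gives

$$E_g\psi\le e^{-n\epsilon^2/144+o(n)},\qquad E_f(1-\psi)\le e^{-n\epsilon^2/144}$$

for every $f$ as above. By Fubini's theorem, $E_g\{(1-\psi)R\}\le e^{-n\epsilon^2/144}+\Pi'(\mathcal P_n^c)$. Since $2c_0<\epsilon^2/144$, Markov's inequality gives $\Pr(R>e^{-c_0n})\le e^{-c_0n}$ for large $n$. All bounds are uniform in $\nu$ and in the conditioning. □

**Proof of Lemma 5.1.** The posterior weight of $(k,\mathcal B)$ is proportional to $e^{-k^\gamma}q_k(\mathcal B)\prod_BZ_1(B)$. A subset of $\{U_1,\ldots,U_n\}$ attaining $E_n$ induces a partition with $k\le n$ blocks, for which

$$q_k(\mathcal B)\ge\{\min(\alpha,1)/((\alpha+1)n)\}^n.$$

By (2.2), the total weight is therefore at least $\exp(-E_n-Cn\log n)$ for some constant $C$ and all $n\ge2$.

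For any partition, $H(\Lambda)\le\sum_B(|B|+2r)u(B)$. So, enlarging $C$ if necessary, $\prod_BZ_1(B)\le\exp(-H(\Lambda)+Cn\log n)$. The pairs with $k\le n$ that violate (5.1) thus have posterior probability at most $n\exp\{-(C_0-2C)n\log n\}$. Take $C_0=2C+1$.

For $k>n$, use $H(\Lambda)\ge E_n-n^\gamma$ and $k^\gamma-n^\gamma\ge(k-n)n^{\gamma-1}$. These give

$$\Pi(K>n\mid X^n)\le e^{2Cn\log n}\sum_{j\ge1}e^{-jn^{\gamma-1}},$$

which tends to zero because $\gamma>2$. □
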